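# Generic identification of multivariate threshold Ornstein–Uhlenbeck processes from the invariant law, up to time scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension $d\ge2$, the invariant law of a linear Ornstein–Uhlenbeck process does not determine its drift. We show that a single threshold generically removes this obstruction. Consider constant nondegenerate noise and a dissipative drift that is affine on each of $m\ge2$ connected regimes, each meeting another along a piece of $C^1$ hypersurface. For drift coefficients outside a closed null set, the invariant law determines the drift and the noise covariance up to one common factor, among all piecewise affine models with constant noise. For known noise and known parallel thresholds, with stable regimes satisfying explicit nondegeneracy conditions, we find all drifts with the same invariant law. There, the only obstruction is a regime on which the law is exactly Gaussian. For generic coefficients and a noise covariance of known trace, we obtain strongly consistent and asymptotically normal moment estimators at any fixed time step. The regimes may be known, or may be a known number of unknown parallel slabs.

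## 1. Introduction

Let $W$ be a standard Brownian motion in $\mathbb R^d$, $d\ge2$. We study the multivariate threshold Ornstein–Uhlenbeck (OU) process
$$dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad b(x)=\sum_{i=1}^m(\beta_i-A_ix)\,I(x\in U_i).\tag{1.1}$$
The *regimes* $U_i$ are disjoint nonempty connected open sets covering $\mathbb R^d$ up to a null set, $\beta_i\in\mathbb R^d$, $A_i\in\mathbb R^{d\times d}$, and $\Sigma=\sigma\sigma^T$ is positive definite. We call $b$ a *threshold drift* and write $b_i(x)=\beta_i-A_ix$. A measurable drift is *dissipative* if, for some positive definite $M$ and some $c,C>0$,
$$|b(x)|\le C(1+|x|),\qquad x\cdot Mb(x)\le C-c|x|^2\quad\text{a.e.}\tag{1.2}$$
This places no restriction on bounded regimes, and it ensures a unique invariant law $\pi$. We ask whether $\pi$ determines the model.

Threshold dynamics have a long history in time series (Tong, 1983). Multivariate versions arise in econometrics (Tsay, 1998) and as limits of many-server queues (Dieker and Gao, 2013). Inference for threshold diffusions has mostly concerned $d=1$. See Kutoyants (2012), Su and Chan (2015), Mazzonetto and Pigato (2024) and Han and Zhang (2024) for continuous or high-frequency data.

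Hu and Xi (2020) treated observations $X_h,\dots,X_{Nh}$ at an arbitrary fixed step, for $d=1$, two regimes, and known threshold and noise. They match time averages with integrals against the explicit invariant density. Such a method can recover only what $\pi$ determines. As they point out, it cannot recover the time scale: $(\Sigma,b)$ and $(\kappa\Sigma,\kappa b)$ have the same invariant law. For $d=1$ nothing else is lost, since the density $\psi$ satisfies $b/\Sigma=\psi'/(2\psi)$.

For $d\ge2$ the density is in general not explicit, and there is a more basic difficulty. All linear drifts $-(\frac12\Sigma+J)\Gamma^{-1}x$ with $J$ skew-symmetric have the same invariant law $N(0,\Gamma)$. Thus $d(d-1)/2$ parameters are invisible. Even the transition law at step $h$ may fail to determine them, which is the aliasing problem of Phillips (1973). Invisible rotations are a recognized limit on inference from snapshots (Weinreb et al., 2018).

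Known remedies add structure. Hansen and Scheinkman (1995) use reversibility, and Dettling et al. (2023) use sparsity. The closest result to ours is that of Recke and Hansen (2026), who obtain generic identifiability of a linear drift from non-Gaussian Lévy noise. We know of no earlier result of this kind for threshold processes.

We keep the noise Brownian and assume neither reversibility nor sparsity. Our results for dissipative drifts are as follows.

1. In Section 3.1 the drift is affine on one slab and arbitrary elsewhere, and $\Sigma$ is known. If the drift matrix is stable and satisfies explicit nondegeneracy conditions, the density on the slab determines the drift there, unless it is exactly Gaussian there.
2. In Section 3.2 all regimes are parallel slabs of this kind. We describe every drift with the same regimes, noise and invariant law. In the plane, and for continuous drifts in any dimension, this gives an algebraic necessary and sufficient condition for identifiability.
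3. Section 3.3 contains the main result, Theorem 3.8. The regimes may be curved, bounded or unstable, provided that each meets another along a piece of $C^1$ hypersurface. Off the zero set of a nontrivial analytic function of the drift coefficients, $\pi$ determines $(\Sigma,b)$ up to time scale, among all models (1.1) with any regimes. The same holds for ReLU drifts with one hidden layer and an affine part. For these coefficients there is no aliasing at any step $h$.

As in independent component analysis (Comon, 1994), non-Gaussianity is what identifies the model. The proof uses the classical ladder operators of the linear OU process (see Leen et al., 2016). A second stationarity equation for $\psi$ becomes a linear relation between eigenfunctions of one operator. Terms with distinct eigenvalues must vanish separately, and a moment argument and a Liouville theorem show that they cannot.

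Section 2 collects facts about $\pi$. Section 4 constructs the estimators, and Section 5 concludes.

## 2. Ergodicity and the invariant density

Write $\mathcal Lf=\frac12\Sigma:\nabla^2f+b\cdot\nabla f$, where $S:\nabla^2=\sum S_{jk}\partial_j\partial_k$. For measurable $b$ of linear growth, the martingale problem is well posed and its semigroup $P_t$ is strong Feller (Stroock and Varadhan, 1979). By Girsanov's theorem the transition laws are equivalent to Lebesgue measure. The values of $b$ on a null set are immaterial. The letters $c,C$ denote positive constants that may change.

A probability law $\nu$ with a finite first moment is invariant if and only if
$$\int\mathcal Lf\,d\nu=0\quad\text{for all }f\in C_c^\infty(\mathbb R^d).\tag{2.1}$$
Necessity is Itô's formula. Conversely, the superposition principle (Trevisan, 2016) provides a solution of the martingale problem with all marginals equal to $\nu$, and that problem is well posed.

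**Proposition 2.1.** *Let $b$ be dissipative, and put $\Lambda(x)=\exp(\varepsilon x\cdot Mx)$ with $\varepsilon>0$ small.*

*(a) There is a unique invariant law $\pi$, and $(1+|x|^2)\Lambda$ is $\pi$-integrable. If $|f|\le\Lambda$, then $|P_tf-\pi(f)|\le Ce^{-ct}\Lambda$.*

*(b) The law $\pi$ has a continuous positive density $\psi\le Ce^{-c|x|^2}$. These constants depend only on $\Sigma$ and on $M$ and the constants in (1.2).*

*(c) The density is real analytic on every open set where $b$ is affine. If that set is a slab, every derivative of $\psi$ is $O(e^{-c|x|^2})$ on each closed slab of finite width inside it.*

*Proof.* For small $\varepsilon$,
$$\mathcal L\Lambda=\big(2\varepsilon x\cdot Mb+\varepsilon\operatorname{tr}\Sigma M+2\varepsilon^2x\cdot M\Sigma Mx\big)\Lambda\le C-c(1+|x|^2)\Lambda.\tag{2.2}$$
Every skeleton chain is irreducible, aperiodic and strong Feller, so compact sets are small. Part (a) follows from (2.2) and the drift criteria of Meyn and Tweedie (2009, Chapters 14 and 16).

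A solution of (2.1) has a continuous positive density that satisfies Harnack's inequality (Bogachev et al., 2015, Chapter 1). On a ball $B(x,r)$ with $r$ of order $1/(1+|x|)$, rescaling makes the drift uniformly bounded. Hence $\psi(x)\le Cr^{-d}\pi(B(x,r))$, and the bound on $\pi(\Lambda)$ from (2.2) gives (b).

Where $b$ is affine, $\psi$ solves an elliptic equation with analytic coefficients. Interior estimates on the same balls give (c). $\square$

**Lemma 2.2.** *Fix $\Sigma$. If $b_n\to b$ a.e. and (1.2) holds uniformly in $n$, then $\pi_n(f)\to\pi(f)$ for every bounded measurable $f$.*

*Proof.* By Proposition 2.1(b), the densities have a common Gaussian bound. Every weak-$*$ limit point in $L^\infty$ is therefore a probability density with that bound. It satisfies (2.1), because $b_n\cdot\nabla f\to b\cdot\nabla f$ in $L^1$ for $f\in C_c^\infty$. So it equals $\psi$. $\square$

The next lemma is proved in Appendix A.

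**Lemma 2.3.** *Fix $\Sigma$ and the regimes. Let $\mathcal B$ be a linear space of threshold drifts containing all affine maps. Its dissipative elements form a connected open set $\mathcal D$. For bounded measurable $f$, the map $b\mapsto\pi_b(f)$ is real analytic on $\mathcal D$.*

## 3. Identify $A_i$, $\beta_i$ and $\Sigma$

Suppose that a second model has invariant density $\psi$. Wherever its drift is affine,
$$\tfrac12S:\nabla^2\psi-\operatorname{div}(v\psi)=0,\tag{3.1}$$
with $S$ a real symmetric matrix and $v$ a real affine vector field. We study this equation in three cases.

### 3.1. Case I: One slab, with $\Sigma$ known

Let $b$ be measurable and dissipative. Assume $b(x)=\beta-Ax$ on the slab
$$U=\{x:\theta'<w\cdot x<\theta''\},\qquad w\ne0,\quad-\infty\le\theta'<\theta''\le\infty.$$
Assume that $A$ is *stable*, meaning that its eigenvalues $\alpha_1,\dots,\alpha_d$ have positive real parts. Define $\mu=A^{-1}\beta$ and $\Gamma$ by $A\Gamma+\Gamma A^T=\Sigma$. Let $\gamma$ be the density of $N(\mu,\Gamma)$.

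We say that $U$ is *Gaussian* if $\psi$ is proportional to $\gamma$ on $U$. This is a property of $\pi$ alone. Indeed, a normal density that solves the stationarity equation of $\beta-Ax$ on $U$ solves it everywhere by analyticity, and so equals $\gamma$.

We call the stable matrix $A$ *regular* if the following conditions hold.

- **(R1)** The numbers $0$, $\alpha_j$, $\alpha_j-\alpha_k$ $(j\ne k)$ and $\alpha_j+\alpha_k$ $(j\le k)$ are all different. For all $j,k$, the sum $\alpha_j+\alpha_k$ is not of the form $\sum_{l\ne j}n_l\alpha_l$ with integers $n_l\ge0$.
- **(R2)** The vectors $\Gamma w,A\Gamma w,\dots,A^{d-1}\Gamma w$ span $\mathbb R^d$.
- **(R3)** No real matrix $V\neq0$ satisfies both $AV=VA$ and $V\Gamma+\Gamma V^T=0$.

Condition (R1) holds when the eigenvalues are rationally independent. Condition (R3) excludes a rotational symmetry of the linear dynamics. The proof of Lemma 3.7 shows that almost every stable matrix is regular.

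Translate so that $\mu=0$. Let $e_j\in\mathbb C^d$ be eigenvectors of $A$, with dual basis $\zeta_j$. Dot products are bilinear, so $\zeta_j\cdot e_k=\delta_{jk}$. Put
$$R_j=e_j\cdot\nabla,\qquad Q_j=\zeta_j\cdot(x+\Gamma\nabla).$$
Then $[R_j,Q_k]=\delta_{jk}$ and $[R_j,R_k]=[Q_j,Q_k]=0$. For $V=\sum V_{jk}e_j\zeta_k^T$,
$$\sum_{j,k}V_{jk}R_jQ_k\varphi=\operatorname{div}(Vx\,\varphi)+\tfrac12(V\Gamma+\Gamma V^T):\nabla^2\varphi.\tag{3.2}$$
Taking $V=A$, we see that the formal adjoint of $\mathcal L$ on $U$ satisfies
$$\mathcal L^*=\sum_j\alpha_jR_jQ_j,\qquad[\mathcal L^*,R_j]=-\alpha_jR_j,\qquad[\mathcal L^*,Q_j]=\alpha_jQ_j.\tag{3.3}$$

Let $\mathcal S$ be the space of smooth complex functions on $U$ that have, with all their derivatives, the Gaussian decay of Proposition 2.1(c).

**Lemma 3.1.** *Let $\varphi\in\mathcal S$ satisfy $R_j\varphi=0$ and $\mathcal L^*\varphi=\lambda\varphi$. If $\varphi\not\equiv0$, then $\alpha_j=\lambda+\sum_{l\ne j}n_l\alpha_l$ for some integers $n_l\ge0$.*

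*Proof.* Choose a hyperplane $H=\{w\cdot x=s\}\subset U$ on which $\varphi\not\equiv0$. If $w\cdot e_j=0$, the Fourier transform along $H$ satisfies $(e_j\cdot\eta)\hat\varphi(\eta)=0$, which forces $\varphi=0$ on $H$. Hence $w\cdot e_j\ne0$.

Let $\mathcal N=\{g\in\mathcal S:R_jg=0\}$ and $z_l=\zeta_l\cdot x$. The space $\mathcal N$ is preserved by all partial derivatives, and by $z_l$ and $Q_l$ for $l\ne j$. Every $a\in\mathbb C^d$ is a multiple of $e_j$ plus a complex vector tangent to $H$. Therefore
$$\int_Ha\cdot\nabla g=0\qquad(g\in\mathcal N,\ a\in\mathbb C^d).\tag{3.4}$$
For $g\in\mathcal N$ we also have $R_jQ_jg=g$. So (3.3) and (3.4) give
$$\int_H\mathcal L^*g=\alpha_j\int_Hg.$$

Apply this to $g=\prod_{l\ne j}Q_l^{n_l}\varphi$, which satisfies $\mathcal L^*g=(\lambda+\sum n_l\alpha_l)g$. If the conclusion fails, then $\int_Hg=0$ for every choice of the $n_l$.

For a polynomial $q$ in $(z_l)_{l\ne j}$, any $g\in\mathcal N$ and $l\ne j$, equation (3.4) gives
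$$\int_Hq\,Q_lg=\int_H(z_lq-\Gamma\zeta_l\cdot\nabla q)\,g.$$
Thus $\int_H\prod Q_l^{n_l}\varphi$ is the integral of $\varphi$ against $\prod z_l^{n_l}$ plus terms of lower degree. By induction on the degree, $\int_Hq\varphi=0$ for all such $q$.

Since $w\cdot e_j\ne0$, the functions $z_l$, $l\ne j$, generate all polynomials on $H$. So all moments of $\varphi|_H$ vanish. Its Fourier transform is entire, hence $\varphi|_H=0$, a contradiction. $\square$

**Theorem 3.2.** *Suppose that $A$ is regular and $U$ is not Gaussian. If (3.1) holds on $U$, then*
$$v(x)=-V(x-\mu),\qquad AV=VA,\qquad S=V\Gamma+\Gamma V^T$$
*for some real matrix $V$. In particular, $S=0$ implies $v=0$, so $\Sigma$ and $\psi|_U$ determine $A$ and $\beta$.*

*Proof.* Take $\mu=0$ and write $v=v_0-Vx$. By (3.2), equation (3.1) reads
$$\sum_jV_{jj}R_jQ_j\psi+\sum_{j\ne k}V_{jk}R_jQ_k\psi+\sum_{j\le k}s_{jk}R_jR_k\psi+\sum_jt_jR_j\psi=0,$$
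where
$$\sum_{j\le k}s_{jk}R_jR_k=\tfrac12(S-V\Gamma-\Gamma V^T):\nabla^2,\qquad\sum_jt_jR_j=-v_0\cdot\nabla.$$
Since $\mathcal L^*\psi=0$, (3.3) shows that the first sum lies in the kernel of $\mathcal L^*$. The other terms lie in the eigenspaces of $\alpha_k-\alpha_j$, $-\alpha_j-\alpha_k$ and $-\alpha_j$. These eigenvalues are nonzero and distinct by (R1). Hence
$$V_{jk}R_jQ_k\psi=0\quad(j\ne k),\qquad s_{jk}R_jR_k\psi=0,\qquad t_jR_j\psi=0.\tag{3.5}$$
We show that none of the functions multiplying these coefficients vanishes identically.

By (R1) with $k=j$, the number $\alpha_j$ is not a nonnegative integer combination of the other eigenvalues. Lemma 3.1 with $\varphi=\psi$ and $\lambda=0$ therefore gives $R_j\psi\not\equiv0$. With $\varphi=R_k\psi$ and $\lambda=-\alpha_k$, it gives $R_jR_k\psi\not\equiv0$. With $\varphi=Q_k\psi$ and $\lambda=\alpha_k$, it gives $R_jQ_k\psi\not\equiv0$ for $j\ne k$, provided that $Q_k\psi\not\equiv0$.

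Suppose that $Q_k\psi\equiv0$, and put $\rho=\psi/\gamma$. Then $\Gamma\zeta_k\cdot\nabla\rho=0$. By (R2), $w\cdot\Gamma\zeta_k\ne0$. Taking real or imaginary parts, we find a real direction transversal to the slab along which $\rho$ is constant.

Extend $\rho$ to $\mathbb R^d$ by keeping it constant in that direction. The extension is positive and real analytic. The equation $\mathcal L^*(\gamma\rho)=0$ says that
$$\tfrac12\Sigma:\nabla^2\rho-(\Gamma A^T\Gamma^{-1}x)\cdot\nabla\rho=0$$
on $U$, and so on $\mathbb R^d$ by analyticity. This operator generates a recurrent OU process $Y$. The positive supermartingale $\rho(Y_t)$ converges, so recurrence forces $\rho$ to be constant. Then $U$ is Gaussian, contrary to assumption.

All coefficients in (3.5) are therefore zero, which is the first assertion. The second follows from (R3). $\square$

### 3.2. Case II: Parallel thresholds, with $\Sigma$ known

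Now let $b$ be a dissipative threshold drift with regimes
$$U_i=\{\theta_{i-1}<w\cdot x<\theta_i\},\qquad-\infty=\theta_0<\theta_1<\dots<\theta_m=\infty.\tag{3.6}$$
Put $H_i=\{w\cdot x=\theta_i\}$. Assume that every $A_i$ is stable and regular, and define $\mu_i,\Gamma_i,\gamma_i$ as above.

**Theorem 3.3.** *A threshold drift $b'$ with the same regimes and the same $\Sigma$ has invariant law $\pi$ if and only if*
$$b_i'=b_i+J_i\nabla\log\gamma_i,\qquad i=1,\dots,m,$$
*where the $J_i$ are skew-symmetric, $J_i=0$ on every non-Gaussian regime, and $J_1w=\dots=J_mw$.*

*Moreover, all regimes are Gaussian if and only if, for $1\le i<m$,*
$$\gamma_i/\gamma_{i+1}\text{ is constant on }H_i\quad\text{and}\quad A_i\Gamma_iw=A_{i+1}\Gamma_{i+1}w.\tag{3.7}$$

*Proof.* We begin with an observation. Let the $J_i$ be skew-symmetric. Let $\varphi>0$ be continuous, and proportional to $\gamma_i$ on each regime with $J_i\ne0$. The field $\sum_iI_{U_i}J_i\nabla\varphi$ is divergence free inside each regime. Its flux across $H_i$ jumps by a nonzero multiple of the tangential derivative $(J_iw-J_{i+1}w)\cdot\nabla\varphi$. If either matrix is nonzero, $\varphi|_{H_i}$ is a nondegenerate Gaussian function. So the field is divergence free on $\mathbb R^d$ exactly when all the $J_iw$ agree.

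By (2.1), $b'=b+v$ has invariant law $\pi$ if and only if $\operatorname{div}(v\psi)=0$ in distributions. On a non-Gaussian regime this forces $v=0$, by Theorem 3.2. On a Gaussian regime, write $v=v_0-V(x-\mu_i)$. The equation becomes
$$\operatorname{tr}V+v\cdot\Gamma_i^{-1}(x-\mu_i)=0.$$
It holds if and only if $v_0=0$ and $J_i=V\Gamma_i$ is skew-symmetric, in which case $v\psi=J_i\nabla\psi$. The observation now proves the first assertion.

Positive multiples of the $\gamma_i$ can be joined into a continuous probability density $\varphi$ exactly when the first condition in (3.7) holds. On $U_i$ we then have
$$b\varphi-\tfrac12\Sigma\nabla\varphi=(A_i\Gamma_i-\tfrac12\Sigma)\nabla\varphi,$$
and the matrix on the right is skew-symmetric. By the observation, $\varphi$ satisfies (2.1) exactly when the second condition holds. Uniqueness of $\pi$ completes the proof. $\square$

**Corollary 3.4.** *Under the assumptions of this subsection, fix $\Sigma$ and the regimes.*

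*(a) For $d\ge3$, $\pi$ determines $b$ if and only if no regime is Gaussian.*

*(b) For $d=2$, $\pi$ determines $b$ if and only if (3.7) fails for some $i$.*

*(c) For any $d\geq2$, a continuous $b$ is determined by $\pi$ among continuous threshold drifts if and only if (3.7) fails for some $i$.*

*Proof.* A nonzero skew-symmetric $J$ with $Jw=0$ exists exactly when $d\ge3$. This gives (a) and (b).

For (c), suppose that (3.7) fails. Then $v=b'-b$ vanishes on some regime. By continuity, its linear part on a neighboring regime has rank at most one. Skew-symmetric matrices have even rank, so $v=0$ there too, and hence everywhere.

If (3.7) holds for all $i$, continuity of $b$ and of the normal flux shows that $\Sigma w\cdot\nabla\psi$ is continuous. The tangential derivatives are continuous as well, so $\psi$ is $C^1$. For any skew-symmetric $J\ne0$, the drift $b+J\nabla\log\psi$ is then continuous and has invariant law $\pi$. $\square$

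**Remark 3.5.** Regularity cannot simply be dropped. Take $x=(s,y)\in\mathbb R\times\mathbb R^2$, $\Sigma=2I$ and $b=(-s,-a_\pm y)$ for $\pm s>0$, with distinct $a_\pm>0$. Neither regime is Gaussian, because $\mathbb E[|y|^2\mid s]$ lies strictly between $2/a_+$ and $2/a_-$. Yet $\pi$ is invariant under rotations of $y$, so adding a rotation field in $y$ to $b$ leaves $\pi$ unchanged.

### 3.3. Case III: General regimes, with $\Sigma$ and the regimes unknown

For a set $E$ of regimes, let $\mathcal K_E$ be the space of tuples $(S,(v_i)_{i\in E})$, with $S$ symmetric and $v_i$ affine, such that
$$\int\big(\tfrac12S:\nabla^2f+v_i\cdot\nabla f\big)\,d\pi=0\qquad(f\in C_c^\infty(U_i),\ i\in E).\tag{3.8}$$
This is the weak form of (3.1). The space contains $(\Sigma,(b_i)_{i\in E})$. We call the model *rigid on $E$* if $\dim\mathcal K_E=1$, and *rigid* if this holds with $E$ the set of all regimes.

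If a tuple has $n$ coordinates, rigidity on $E$ means that some minor of order $n-1$ of the linear system (3.8) is nonzero. The entries of such a minor are $\pi$-integrals of finitely many functions with compact support in the regimes.

**Lemma 3.6.** *Let the model be dissipative and rigid. Let $S$ be symmetric and let $b'$ be a threshold drift with any regimes. If $\int(\frac12S:\nabla^2f+b'\cdot\nabla f)\,d\pi=0$ for all $f\in C_c^\infty$, then $(S,b')=\kappa(\Sigma,b)$ a.e. for some $\kappa\in\mathbb R$.*

*Proof.* For each $i$, choose a regime $U'_{k(i)}$ of $b'$ that meets $U_i$. Equation (3.1) holds with $v=b'_{k(i)}$ on the intersection. Since $\psi$ is analytic on the connected set $U_i$, it holds on all of $U_i$. Rigidity gives $S=\kappa\Sigma$ and $b'_{k(i)}=\kappa b_i$. The number $\kappa$ is fixed by $S$, and the choices $k(i)$ were arbitrary. $\square$

We next construct one rigid model.

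**Lemma 3.7.** *Let $\Sigma=2I$ and $|w|=1$. There are a matrix $A$ and a vector $u$ such that the two-regime drift*
$$b^0(x)=-Ax+u\,(w\cdot x)_+$$
*gives a rigid model, and both $A_1=A$ and $A_2=A-uw^T$ have positive definite symmetric part.*

*Proof.* *Step 1: an open set with no Gaussian regime.* Take $A=I$ and a unit vector $u\perp w$. Both symmetric parts are positive definite. In the stationary process, $s_t=w\cdot X_t$ is a reversible OU process. The coordinate $y_t=u\cdot X_t$ has drift $-y_t+(s_t)_+$, and its noise is independent of $s$. By the strict Jensen inequality,
$$\mathbb E[y_0\mid s_0]=\int_0^\infty e^{-t}\,\mathbb E[(s_{-t})_+\mid s_0]\,dt>\int_0^\infty e^{-2t}(s_0)_+\,dt=\tfrac12(s_0)_+.$$
This conditional mean is $0$ under $\gamma_1$ and $s_0/2$ under $\gamma_2$. So neither regime is Gaussian. By Lemma 2.2, being Gaussian is a closed condition on $(A,u)$. Hence neither regime is Gaussian for all nearby $(A,u)$.

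*Step 2: algebraic conditions.* We claim that, for almost every $(A,u)$, both matrices satisfy (R1) and (R2), and
$$\dim\operatorname{span}\{A_i^k\Gamma_i+\Gamma_i(A_i^T)^k:\ i=1,2,\ 0\le k<d\}=2d-1.\tag{3.9}$$

Each relation forbidden by (R1) has the form $\sum n_l\alpha_l=0$ with a nonzero integer vector $n$. The product of this expression over all orderings of the eigenvalues is a nonzero polynomial in the matrix entries. So (R1) holds almost everywhere.

The dimension in (3.9) is at most $2d-1$, since the two matrices with $k=1$ both equal $\Sigma$. Thus (R2) and (3.9) are maximal rank conditions on matrices that are rational in $(A,u)$. It suffices to check them at one point.

Take $A$ symmetric positive definite, with simple spectrum and no eigenvector orthogonal to $w$. Take $u=-w$. Then $\Gamma_i=A_i^{-1}$ and $w$ is cyclic for both $A_i$, which gives (R2). For each $i$, the matrices in (3.9) span the $d$-dimensional algebra of polynomials in $A_i$. A matrix in both algebras commutes with $A$ and with $ww^T$, so it is scalar. This proves (3.9).

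*Step 3: rigidity.* Choose $(A,u)$ satisfying the conclusions of both steps. By (3.9), the only linear relation among the $2d$ matrices, up to a factor, is the equality of the two with $k=1$. A real matrix commuting with $A_i$ is a real polynomial in $A_i$ of degree less than $d$. So (R3) holds for both matrices.

Let $(S,v_1,v_2)\in\mathcal K_{\{1,2\}}$. Theorem 3.2 gives $v_i=-V_ix$, with $V_i$ such a polynomial, and
$$V_1\Gamma_1+\Gamma_1V_1^T=S=V_2\Gamma_2+\Gamma_2V_2^T.$$
Hence $V_i=\kappa A_i$ and $S=\kappa\Sigma$ for a single $\kappa$. $\square$

Fix the regimes. We call a linear space $\mathcal B$ of threshold drifts *admissible* if it contains all affine maps and, for each $i$, there are $j\ne i$ and a point $p$ with the following properties.

- Near $p$, the sets $U_i$ and $U_j$ are the two sides of a $C^1$ hypersurface through $p$. Let $w$ be its unit normal at $p$, pointing into $U_j$.
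- For some union of regimes $G$ that includes $U_j$ but not $U_i$, the space $\mathcal B$ contains the fields $x\mapsto u\,(w\cdot(x-p))\,I(x\in G)$, $u\in\mathbb R^d$.

The space of all threshold drifts is admissible whenever the first property holds. This covers every partition into $m\ge2$ convex polyhedra, as well as curved thresholds such as spheres. Another admissible space consists of the continuous ReLU drifts
$$\beta-Ax+\sum_{r=1}^qu_r\,(w_r\cdot x-\theta_r)_+,$$
with $q\ge1$ fixed distinct hyperplanes and free $\beta,A,u_r$. Its regimes are the cells cut out by the hyperplanes, and $G$ is a half-space up to a null set.

**Theorem 3.8.** *Fix $d\ge2$, a positive definite $\Sigma$, the regimes and an admissible space $\mathcal B$. Let $\mathcal D$ be the set of dissipative drifts in $\mathcal B$. There is a real analytic function $\Delta\not\equiv0$ on $\mathcal D$ such that the model is rigid whenever $\Delta(b)\ne0$. These drifts form an open dense subset of $\mathcal D$ of full Lebesgue measure.*

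*For such a drift, let $(\Sigma',b')$ be any model of the form (1.1), with any number and shape of regimes, that has invariant law $\pi$. Then, for some $\kappa>0$,*
$$\Sigma'=\kappa\Sigma,\qquad b'=\kappa b\quad\text{a.e.}$$

*Proof.* A linear change of variables preserves the hypotheses, so assume $\Sigma=2I$. Fix $i$, with its $j,p,w,G$, and take $A,u$ from Lemma 3.7. For $r>0$ put
$$b^{(r)}(x)=r^{-2}\big[-A(x-p)+u\,(w\cdot(x-p))\,I(x\in G)\big].$$
This drift lies in $\mathcal D$. If $X$ has drift $b^{(r)}$, then $Y_t=(X_{r^2t}-p)/r$ has noise covariance $2I$ and drift
$$-Ay+u\,(w\cdot y)\,I(p+ry\in G).$$
These drifts satisfy (1.2) uniformly in $r$, with $M=I$. As $r\to0$ they converge to $b^0$ off the hyperplane $w\cdot y=0$.

Choose a nonzero minor of (3.8) that shows the rigidity of $b^0$. Its test functions have compact support in the two open half-spaces. For small $r$, these supports lie in $(U_i-p)/r$ and $(U_j-p)/r$ respectively. By Lemma 2.2, the same minor is nonzero for $Y$ when $r$ is small. Undoing the affine change of variables, we find that $b^{(r)}$ is rigid on $\{i,j\}$.

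Fix such an $r$ and a minor that shows this rigidity. Let $\Delta_i(b)$ be that minor, with the same test functions, computed under $\pi_b$. By Lemma 2.3, $\Delta_i$ is analytic on the connected open set $\mathcal D$, and it is not identically zero. The same is then true of $\Delta=\prod_i\Delta_i$. Its zero set is relatively closed and Lebesgue null.

If $\Delta(b)\ne0$, every regime belongs to a pair on which the model is rigid. Any solution of (3.8) on all regimes therefore has $S=\kappa\Sigma$ and $v_i=\kappa b_i$ for every $i$. So the model is rigid. The last assertion follows from (2.1) and Lemma 3.6. $\square$

**Corollary 3.9.** *Let the model be dissipative and rigid, and let $h>0$. Any model (1.1) with the same transition kernel at step $h$ has the same $\Sigma$ and, almost everywhere, the same drift.*

*Proof.* Let $P'_t$ be the second semigroup. Each law $\pi P'_t$ is invariant for $P'_h=P_h$, and so equals $\pi$. By Lemma 3.6, $P'_t=P_{\kappa t}$, and hence $P_{\kappa h}=P_h$.

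If $\kappa\ne1$, then $t\mapsto P_t$ is periodic for $t\ge\min(h,\kappa h)$. Ergodicity then gives $P_h(x,\cdot)=\pi$ for every $x$. But linear growth of $b$ gives $1+\mathbb E_x|X_h|^2\ge e^{-Ch}(1+|x|^2)$, a contradiction. $\square$

## 4. Estimate the parameters from discrete observations

We observe $X_h,\dots,X_{Nh}$, with $h>0$ and $X_0$ fixed. To fix the time scale, assume that $\operatorname{tr}\Sigma$ is known. We treat two settings.

- **(a)** The regimes are known and $\vartheta=(\Sigma,b)$, with $b$ in a given linear space of threshold drifts.
- **(b)** The regimes are the slabs (3.6), with $m\ge2$ known and $w=(1,\omega)$. The parameter $\vartheta$ comprises $\Sigma$, $\omega$ and all $A_i,\beta_i,\theta_i$. At the true parameter, $w\cdot(b_i-b_{i+1})\not\equiv0$ on $H_i$ for $1\le i<m$.

The jump condition in (b) excludes only finitely many proper subspaces of drift coefficients.

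Let $\Theta$ be any compact neighborhood of the true value $\vartheta_0$ among parameters with the given trace and, in (b), ordered thresholds. Put $f_\xi(x)=e^{-|x-\xi|^2/2}$ and
$$g_N(\vartheta)(\xi)=\frac1N\sum_{k=1}^N\mathcal L_\vartheta f_\xi(X_{kh}),\qquad g(\vartheta)(\xi)=\pi(\mathcal L_\vartheta f_\xi),$$
where $\pi$ is the true invariant law. We regard these as elements of $\mathcal H=L^2(\{|\xi|\le1\})$. Let $\hat\vartheta_N\in\Theta$ be measurable, with
$$\|g_N(\hat\vartheta_N)\|\le\inf_\Theta\|g_N\|+1/N.$$

The moment conditions are those of Hansen and Scheinkman (1995), and a kernel criterion of this type is used by Lorch et al. (2024). What Section 3 adds is that the conditions identify the parameter. For given regimes, $g_N$ is linear in $(\Sigma,b)$, so the minimization is a linear least squares problem. No invariant or transition density has to be computed.

**Theorem 4.1.** *In setting (a) or (b), suppose that the true model is dissipative and rigid. Then $\hat\vartheta_N\to\vartheta_0$ almost surely. The derivative $\dot g$ of $g$ at $\vartheta_0$ is injective, and*
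$$\sqrt N(\hat\vartheta_N-\vartheta_0)\Rightarrow\mathbf N\Big(0,\ \sum_{k\in\mathbb Z}\operatorname{Cov}\big(\phi(\tilde X_0),\phi(\tilde X_{kh})\big)\Big).$$
*Here $\tilde X$ is the stationary process and $\phi(x)=(\dot g^*\dot g)^{-1}\dot g^*[\xi\mapsto\mathcal L_{\vartheta_0}f_\xi(x)]$.*

*Proof.* *Step 1: identification.* A tempered distribution that annihilates all $f_\xi$ with $|\xi|\le1$ is zero. Indeed, its convolution with $f_0$ is analytic and so vanishes everywhere, and $\hat f_0$ has no zeros.

Hence $g(\vartheta)=0$ implies, by Lemma 3.6 and the trace constraint, that $\vartheta$ has the true $\Sigma$ and the true drift. In (b) this drift jumps across each of $m-1$ hyperplanes, which fixes $\omega$ and the $\theta_i$. So $\vartheta_0$ is the only zero of $g$.

*Step 2: the derivative.* In (a), $g$ is affine, so Step 1 gives injectivity.

In (b), write $x=(x_1,x')$. Since $\psi$ is continuous with a Gaussian bound, $g$ is continuously differentiable. Its derivative in the direction $(S,v,\dot\omega,\dot\theta)$ is obtained by putting $f=f_\xi$ in
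$$\int\big(\tfrac12S:\nabla^2f+v\cdot\nabla f\big)\psi\,dx+\sum_i\int_{H_i}(\dot\theta_i-\dot\omega\cdot x')\,(b_i-b_{i+1})\cdot\nabla f\;\psi\,dx'.$$
If the derivative is zero, this expression vanishes for all $f\in C_c^\infty$. Take
$$f(x)=\varepsilon\chi\big((w\cdot x-\theta_i)/\varepsilon\big)\,\eta(x'),$$
with $\chi,\eta$ smooth and compactly supported and $\chi'(0)=1$. As $\varepsilon\to0$, the first integral tends to zero, because $\int\chi''=0$ and $\psi$ is continuous. Since $\eta$ is arbitrary, we obtain
$$(\dot\theta_i-\dot\omega\cdot x')\;w\cdot(b_i-b_{i+1})=0\quad\text{on }H_i.$$
Both factors are affine, so the jump condition gives $\dot\theta_i=0$ and $\dot\omega=0$. Rigidity and $\operatorname{tr}S=0$ then give $(S,v)=0$.

*Step 3: consistency.* The class $\{\mathcal L_\vartheta f_\xi:\vartheta\in\Theta,\ |\xi|\le1\}$ is uniformly bounded. In supremum norm it is Lipschitz in $\xi$ and in all parameters other than $(\omega,\theta)$. Changes of size at most $\delta$ in $(\omega,\theta)$ affect the indicators only on the sets $\{|w\cdot x-\theta_i|\le C\delta(1+|x|)\}$, whose $\pi$-measure is $O(\delta)$. So the bracketing numbers of the class in $L^4(\pi)$ grow polynomially.

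The ergodic theorem, applied to the brackets, gives $\sup_\Theta\|g_N-g\|\to0$ almost surely. Strong consistency follows from Step 1 and the compactness of $\Theta$.

*Step 4: asymptotic normality.* By Proposition 2.1(a), the stationary skeleton is $\beta$-mixing at a geometric rate. For such a sequence, a class with polynomial $L^4$ bracketing numbers is Donsker, and its empirical process is asymptotically equicontinuous in $L^4$ (Doukhan et al., 1995). Our class is bounded, so coupling with the stationary chain extends this to fixed $X_0$.

Thus $\sup_\Theta\|g_N-g\|=O_P(N^{-1/2})$. With consistency and the injectivity of $\dot g$, this shows that $t_N=\sqrt N(\hat\vartheta_N-\vartheta_0)$ is $O_P(1)$. Put $Z_N=\sqrt Ng_N(\vartheta_0)$. Equicontinuity gives
$$\sqrt N\,g_N(\vartheta_0+t/\sqrt N)=Z_N+\dot g\,t+o_P(1),$$
uniformly for bounded $t$.

The norm of $Z_N+\dot gt$ is minimized at $t_N^*=-(\dot g^*\dot g)^{-1}\dot g^*Z_N$. The definition of $\hat\vartheta_N$ and Pythagoras' theorem give $\|\dot g(t_N-t_N^*)\|=o_P(1)$. Finally,
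$$t_N^*=-N^{-1/2}\sum_{k=1}^N\phi(X_{kh}),$$
where $\phi$ is bounded and centered. The Markov chain central limit theorem (Meyn and Tweedie, 2009, Theorem 17.0.1) completes the proof. $\square$

**Remark 4.2.** The estimator uses neither $h$ nor the order of the observations. The same proof applies to independent draws from $\pi$, with only the term $k=0$ in the covariance.

## 5. Conclusion

For a generic dissipative threshold OU process with admissible regimes, the invariant law determines the generator up to time scale. This includes the rotational part of the drift, which the invariant law of a linear process cannot reveal. The ergodic moment method therefore works in every dimension, without an explicit invariant density.

Some questions remain. The function $\Delta$ of Theorem 3.8 is not explicit. For parallel thresholds, we do not know whether $\pi$ can be Gaussian on some regimes but not on all. If it cannot, the algebraic criterion of Corollary 3.4(b) holds in every dimension. Our argument for unknown noise also uses that $\Sigma$ is common to the regimes, so it does not cover regime-dependent noise.

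## Appendix A. Proof of Lemma 2.3

Give $\mathcal B$ the norm $|\delta|=\sup_x|\delta(x)|/(1+|x|)$. Small perturbations preserve (1.2), so $\mathcal D$ is open. The segment from any $b\in\mathcal D$ to the drift $-x$ satisfies (1.2) with the same $M$, so $\mathcal D$ is connected.

For analyticity we use the usual perturbation series for invariant laws, with a bound on the Poisson equation in the manner of Glynn and Meyn (1996). Fix $b\in\mathcal D$. Choose $\varepsilon$ so small that (2.2) holds for both $\Lambda$ and $\Lambda^2$, for all drifts near $b$. Put $F=(1+|x|^2)\Lambda$. Let $\mathbb F$ be the Banach space of Borel functions with $\|f\|=\sup|f|/F<\infty$.

For $f\in\mathbb F$ define
$$\Phi=\int_0^\infty\big(P_tf-\pi(f)\big)\,dt.$$
Since $F/\Lambda^2\to0$ at infinity, Proposition 2.1(a) and the strong Feller property show that $\Phi$ is continuous and $|\Phi|\le C\|f\|\Lambda^2$. It depends linearly on $f$, and
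$$\Phi(X_t)+\int_0^t\big(f(X_s)-\pi(f)\big)\,ds$$
is a martingale.

Let $\tau$ be the hitting time of a closed ball outside which $\mathcal L\Lambda\le-cF$ and $\mathcal L\Lambda^2\le-c\Lambda^2$. Then
$$\mathbb E_x\int_0^\tau F(X_s)\,ds\le C\Lambda(x),\qquad\mathbb E_x[\Lambda^2(X_t);\tau>t]\le e^{-ct}\Lambda^2(x).$$
Stopping the martingale at $\tau\wedge t$ and letting $t\to\infty$ improves the bound to $|\Phi|\le C\|f\|\Lambda$.

On any ball, the Dirichlet problem for $\mathcal L$ with right side $\pi(f)-f$ and boundary values $\Phi$ has a solution in $W^{2,p}_{\rm loc}$, $p>d$, that is continuous up to the boundary (Gilbarg and Trudinger, 2001, Chapter 9). By the Itô–Krylov formula this solution is $\Phi$. Hence $\mathcal L\Phi=\pi(f)-f$ a.e.

Apply the interior $W^{2,p}$ estimate on $B=B(x,r)$ with $r=1/(1+|x|)$. On this ball $\Lambda$ varies by a bounded factor, so
$$|\nabla\Phi(x)|\le C\Big(r^{-1}\sup_B|\Phi|+r\sup_B|f-\pi(f)|\Big)\le C\|f\|(1+|x|)\Lambda(x).$$
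Therefore $T_\delta f=\delta\cdot\nabla\Phi$ defines a bounded operator on $\mathbb F$. It is linear in $\delta\in\mathcal B$, and $\|T_\delta\|\le C|\delta|$.

For small $\delta$, the law $\pi_{b+\delta}$ has a bounded density and integrates $F$. By mollification and cutoff, its equation (2.1) extends to $\Phi$. This gives
$$\pi_{b+\delta}(f-T_\delta f)=\pi_b(f)\qquad(f\in\mathbb F).$$
Consequently
$$\pi_{b+\delta}(f)=\sum_{n\ge0}\pi_b(T_\delta^nf),$$
which is a convergent power series in $\delta$ near $0$. $\square$
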